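# UNLEARNABILITY OF LIST PROGRAMS WITH ACCUMULATORS

Claude

*Autonomous unpublished manuscript*

## Abstract

A streaming string transducer reads a list once and builds its result by concatenating accumulators, which it can never inspect. We show that such programs are hard to learn, even from a teacher who supplies the whole output for any chosen input.

If the learner's hypotheses are streaming programs, then identifying a program of size $N$ takes $N^{\Omega(\log N/\log\log N)}$ evaluation and equivalence queries. This bound is unconditional. If arbitrary hypotheses are allowed, then approximate learning from natural examples and evaluations is impossible in polynomial time, under a standard cryptographic assumption. Both results hold for programs that have one control state and never copy an accumulator.

The proofs rest on a fact about words. Every Boolean function can be computed by deleting letters from a fixed word, each letter under the control of one variable, so that what remains shows the value of the function and nothing else.

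## 1. Introduction

Frandsen [12] carried Valiant's model of learning [21] over to formal languages and proved that finite sets of unit clauses are learnable. He closed with two questions. The first was whether the inference of recursive programs, such as Summers' synthesis of LISP programs [20], can be brought within the model. He suspected that natural examples might be too weak a tool, since Summers relies on carefully chosen ones. The second question asked for the limits of learnability, and hence for classes that provably cannot be learned.

We take up both questions for programs that walk along a list and collect their result in accumulating parameters. The learner may ask for the output on any input, so a lack of well chosen examples is no obstacle. Table 1 summarises the earlier results closest to ours.

Angluin [3] showed that finite automata are learnable in polynomial time from membership and equivalence queries. Vilar [22] extended this to subsequential transducers, which have one accumulator and extend it at one end. Any number of accumulators can be handled if they hold numbers and are updated linearly [7], even with coefficients that depend on a counter [9]. Mayer, Hamza and Kuncak [16] gave a polynomial algorithm for a single recursive function from trees to strings.

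Programs with many accumulators that hold words are the *streaming string transducers* of Alur and Černý [1]. Without copying they compute exactly the regular string functions. Learning them was proposed as a problem in [2]. Bojańczyk [8] gave an algorithm for a teacher who also reveals the input position at which each output letter was created. Its cost is measured by a canonical device, which may be much larger than the program. We know of no earlier superpolynomial lower bound in terms of the size of the program.

The familiar negative results do not apply directly. Those of Kearns and Valiant for automata [14] and of Cohen for recursive logic programs [10] concern examples without queries. Angluin and Kharitonov [5] allow queries, and show that intersections of automata are hard to learn when the teacher reports only the joint verdict. A streaming program can run many automata at once in its accumulators, but it has no test with which to combine their verdicts. It can only print pieces of text that depend on them separately. One would expect the text to betray the separate verdicts, and each of these is learnable by Angluin's algorithm.

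We prove that this expectation is wrong. Concatenation alone can combine any number of verdicts and erase every trace of the individual ones (Theorem 1). Three results follow:

1) Exact learning with streaming programs as hypotheses needs superpolynomially many queries, whatever the computing power of the learner (Theorem 2).

2) Approximate learning with arbitrary hypotheses needs superpolynomial time, provided that small branching programs can compute pseudorandom functions (Theorem 3).

3) Under the same assumption, a basic family of these programs is learnable exactly when the number of passes over the input is bounded (Theorem 4).

**TABLE 1**

| | Target | The teacher reveals | Result |
|---|---|---|---|
| Angluin [3] | one automaton | its verdict | learnable |
| Angluin, Kharitonov [5] | many automata | the joint verdict only | cryptographically hard |
| Vilar [22] | one word accumulator, extended at one end | the output | learnable |
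| Beimel et al. [7] | many numerical accumulators | the output | learnable |
| Bojańczyk [8] | many word accumulators | the output and its origins | polynomial in a canonical device |
| This paper | many word accumulators | the output, with or without origins | not polynomial in the program |

Several ingredients are borrowed. The guarded words of Section 2 are programs over a monoid in the style of Barrington [6], but in the free monoid his commutators are unavailable. Our two output words follow the Thue–Morse pattern of $UV$ against $VU$. The nearest precedent we know for Theorem 1 is the identity $(ababa)^k=(ab)^ka^k(ba)^k$, true for $k\le2$ and false for $k=3$, which underlies a construction of Karhumäki and Plandowski [13]. The adversary in Theorem 2 follows Angluin's method of approximate fingerprints [4]. Studying a transducer through numerical statistics of its output is in the spirit of [19]. The repeated input in Theorem 3 is due to Pitt and Warmuth [18], and the use of extra automata to reject malformed queries is due to Angluin and Kharitonov [5].

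## 2. Concatenation of guarded letters

All words are over $\{0,1\}$, the empty word is $\varepsilon$, and logarithms are to base 2.

Let $b=(b_1,\dots,b_d)$ be Boolean variables. A *guard* is a literal $b_i$ or $\neg b_i$, or the constant true. A *guarded word* is a word in which every letter carries a guard. Its *value* at $b$ is obtained by deleting the letters whose guards are false. We write $[g]w$ for the word $w$ with every letter guarded by $g$, and we read $[\text{false}]w$ as the empty guarded word. For example,

$$[\neg b_1]0\ \ [b_2]1\ \ [b_1]0\ \ [\neg b_2]1$$

has the value $10$ when $b_1=b_2=1$, and the value $01$ at the other three assignments.

A pair $(U,V)$ of words *codes* a Boolean function $f$ if some guarded word has the value $U$ wherever $f=0$ and the value $V$ wherever $f=1$. For a word $w$ put

$$\theta_d(w)=\sum_{i:\,w_i=1}\binom{i-1}{d}.$$

This counts the occurrences in $w$ of subsequences of length $d+1$ that end in the letter 1.

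**Theorem 1:** For every $d\ge1$ there are words $W_0,W_1$ of a common length $L\le 6^d(d!)^2$, computable in time polynomial in $L$, such that

i) for every $f:\{0,1\}^d\to\{0,1\}$, some guarded word with at most $2L$ letters has the value $W_{f(b)}$ at every $b$;

ii) $\theta_d(W_0)\ne\theta_d(W_1)$, and in particular $W_0\ne W_1$.

The idea is to write the guarded words for the leaves of a decision tree side by side. Exactly one of them shows $V$, and the others show $U$. The position of this $V$ would reveal the leaf. We therefore insert guarded powers of $U$ that slide it to the same position, whichever leaf is reached. One further literal can then move it by one step.

**Lemma 1:** Let $T$ be a decision tree of height $j$. For each leaf $\nu$, suppose that

a) $(U,V)$ codes the condition "$b$ reaches $\nu$", and

b) on the assignments that reach $\nu$, the function $f$ agrees with a literal or constant $f_\nu$.

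Then there are integers $0\le\alpha,\beta\le 3^j-1$ and a guarded word whose value at every $b$ is

$$U^{\alpha+f(b)}\;V\;U^{\beta+1-f(b)}.$$

If every inner node of $T$ has a leaf as a child, one can take $\alpha,\beta\le j(j+1)$.

**Proof:** For each node $\tau$ we construct a guarded word $H_\tau$ and integers $\alpha_\tau,\beta_\tau\ge0$ such that the value of $H_\tau$ is

$$
\begin{cases}
U^{\alpha_\tau+f(b)}\,V\,U^{\beta_\tau+1-f(b)} & \text{if $b$ reaches $\tau$,}\\[2pt]
U^{\alpha_\tau+\beta_\tau+2} & \text{otherwise.}
\end{cases}
\tag{1}
$$

Every assignment reaches the root, so the word at the root is the one we want.

For a leaf $\nu$, let $G_\nu$ be the guarded word given by a). Put

$$H_\nu=[f_\nu]U\ \ G_\nu\ \ [\neg f_\nu]U,\qquad \alpha_\nu=\beta_\nu=0.$$

Exactly one of the two outer copies of $U$ survives, so (1) holds by b).

Let $\tau$ be an inner node with children $\sigma$ and $\rho$. If it has a leaf as a child, let $\sigma$ be a leaf. Let $g$ be the literal that sends an assignment from $\tau$ to $\sigma$. Put $e=\beta_\sigma+2+\alpha_\rho$ and

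$$H_\tau=[g]U^e\ \ H_\sigma\ H_\rho\ \ [\neg g]U^e,\qquad
\alpha_\tau=\alpha_\sigma+e,\qquad \beta_\tau=\beta_\rho+e.$$

There are three cases.

1) $b$ reaches $\sigma$. Then $g$ is true and $b$ does not reach $\rho$. The value is
$$U^{e+\alpha_\sigma+f(b)}\;V\;U^{\beta_\sigma+1-f(b)}\,U^{\alpha_\rho+\beta_\rho+2}.$$

2) $b$ reaches $\rho$. Then $g$ is false and $b$ does not reach $\sigma$. The value is
$$U^{\alpha_\sigma+\beta_\sigma+2}\,U^{\alpha_\rho+f(b)}\;V\;U^{\beta_\rho+1-f(b)+e}.$$

3) $b$ does not reach $\tau$. Exactly one copy of $U^e$ survives. The value is a power of $U$ with exponent
$$e+(\alpha_\sigma+\beta_\sigma+2)+(\alpha_\rho+\beta_\rho+2).$$

By the choice of $e$, each of these agrees with (1).

Both $\alpha_\tau$ and $\beta_\tau$ equal 2 plus three of the four numbers attached to the children. This gives the bound $3^j-1$ by induction. If $\sigma$ is always a leaf, then $\alpha_\tau=\alpha_\rho+2$ and $\beta_\tau=\beta_\rho+\alpha_\rho+2$. At height $j$ this gives $\alpha=2j$ and $\beta=j(j+1)$, both at most $j(j+1)$.

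q.e.d.

**Proof of Theorem 1:** Put $M_j=j(j+1)$ for $0\le j<d-1$, and $M_{d-1}=3^{d-1}-1$. Define $U_0=0$, $V_0=1$ and

$$U_{j+1}=U_j^{M_j}\,V_jU_j\,U_j^{M_j},\qquad V_{j+1}=U_j^{M_j}\,U_jV_j\,U_j^{M_j}.$$

Let $W_0=U_d$ and $W_1=V_d$. We use Lemma 1 in the following form.

(\*) If Lemma 1 applies to $f$ and $(U_j,V_j)$ with $\alpha,\beta\le M_j$, then $(U_{j+1},V_{j+1})$ codes $f$.

To see this, add $[\text{true}]U_j^{M_j-\alpha}$ on the left and $[\text{true}]U_j^{M_j-\beta}$ on the right.

We claim that, for $j\le d-1$, the pair $(U_j,V_j)$ codes every conjunction of at most $j$ literals on distinct variables. The empty conjunction is coded by means of $[\text{true}]V_j$, which settles $j=0$. Assume the claim for some $j<d-1$, and let $f=g_1\wedge\dots\wedge g_r$ with $1\le r\le j+1$. Let $T$ test $g_1,\dots,g_{r-1}$ in turn and stop at the first false one. It has height at most $j$, and every inner node has a leaf as a child. Reaching a leaf is a conjunction of at most $j$ literals. At the last leaf $f$ agrees with $g_r$, and at the other leaves it is false. So (\*) proves the claim for $j+1$.

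Now let $f$ be arbitrary, and let $T$ be the complete tree that tests $b_1,\dots,b_{d-1}$. By the claim, $(U_{d-1},V_{d-1})$ codes the condition of reaching any given leaf. At each leaf $f$ depends on $b_d$ alone, so it is a literal or a constant there. By (\*), the pair $(W_0,W_1)$ codes $f$. Every letter of the guarded word survives at $b=0^d$ or at $b=1^d$, so it has at most $2L$ letters. This proves i).

The words $U_j$ and $V_j$ have a common length $L_j$, and $L_{j+1}=(2M_j+2)L_j$. Hence

$$L=L_d\le 2\cdot3^{d-1}\prod_{j=0}^{d-2}2(j+1)^2\le 6^d(d!)^2.$$

For ii), attach to a word $w$ the polynomial $P_w(X)=\sum_{i:\,w_i=1}X^{i-1}$. The definitions give

$$P_{V_{j+1}}-P_{U_{j+1}}=X^{M_jL_j}\,(X^{L_j}-1)\,(P_{V_j}-P_{U_j}),\qquad P_{V_0}-P_{U_0}=1.$$

So $P_{W_1}-P_{W_0}$ has a zero of order exactly $d$ at $X=1$. The coefficient of $(X-1)^d$ in $P_w$ is $\theta_d(w)$, and ii) follows.

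q.e.d.

Put

$$d(m)=\left\lfloor\frac{\log m}{3\log\log m}\right\rfloor .$$

Since $\log(2L)\le 1+d\log 6+2d\log d$, we have, for all large $m$,

$$2L\le m\quad\text{whenever}\quad d\le d(m)+1.\tag{2}$$

We record one consequence for word equations. A system of equations is *independent* if, for each equation, some substitution of words violates it and satisfies all the others. The independent systems of [13] have $\Theta(n^4)$ equations in $n$ unknowns.

**Corollary:** Over the free monoid there are independent systems of $n^{\Omega(\log n/\log\log n)}$ constant-free equations in $n$ unknowns.

**Proof:** Take $d=d(m)$ and the guarded word for $b_1\wedge\dots\wedge b_d$, with letters $c_1,\dots,c_B$, where $B\le m$. Let $b_{i(t)}$ be the variable in the guard of $c_t$, chosen arbitrarily if the guard is constant. Use the unknowns $Y$ and $X_{t,r}$ for $t\le B$ and $r\le m$. There are at most $m^2+1$ of them. For each of the $m^d$ tuples $r\in\{1,\dots,m\}^d$ form the equation

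$$Y=X_{1,r_{i(1)}}\cdots X_{B,r_{i(B)}}.$$

Given a tuple $s$, substitute $W_0$ for $Y$. Substitute $c_t$ for $X_{t,q}$ if the guard of $c_t$ holds when $b_{i(t)}$ is the truth value of "$q=s_{i(t)}$", and substitute $\varepsilon$ otherwise. The right side of equation $r$ becomes $W_1$ if $r=s$, and $W_0$ otherwise.

q.e.d.

## 3. Learnability within list processing

**Programs.** A *streaming program* has finitely many control states, one of them initial, and accumulators $Y_1,\dots,Y_k$ with given initial words. An *expression* is a string of letters and accumulators. For each state and input letter, the program specifies a next state and a simultaneous assignment of expressions to the accumulators. For each state it also specifies an output expression, which is evaluated at the end of the input.

The program is *copyless* if no accumulator is used twice in one simultaneous assignment or in one output expression. Its *size* is the number of symbols in its text. Copyless streaming programs are the transducers of [1], except that accumulators there start empty. One extra control state removes this difference.

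Our hard instances belong to a much smaller class. A *selection program* consists of a word $c_1\dots c_B$ and deterministic finite automata $A_1,\dots,A_B$. On input $x$ it prints, in order, those letters $c_t$ for which $A_t$ accepts $x$. We call $B$ the number of *passes*. The size is the total number of states of the automata.

**Lemma 2:** A selection program of size $N$ is equivalent to a copyless streaming program of size $O(N)$ with one control state.

**Proof:** Use an accumulator $Y_{t,q}$ for each state $q$ of each $A_t$. Initially it holds $c_t$ if $q$ is the start state, and it is empty otherwise. On an input letter, assign to $Y_{t,q}$ the concatenation of all $Y_{t,q'}$ such that $A_t$ moves from $q'$ to $q$ on that letter. Every accumulator is used exactly once. At all times $c_t$ sits in the accumulator of the current state of $A_t$, and the other accumulators of $A_t$ are empty. The output expression lists the accumulators of accepting states in order of increasing $t$.

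q.e.d.

A selection program is also a LISP program of size $O(N)$ in which each auxiliary function has one accumulating parameter. For a state $q$ of $A_t$ with successors $q_0$ and $q_1$, define

```
g[t,q](x,y) = if null(x)       then cons(c_t, y)   (: just y if q rejects :)
              else if car(x)=0 then g[t,q_0](cdr(x), y)
              else                  g[t,q_1](cdr(x), y)

F(x) = g[1,start](x, g[2,start](x, ... g[B,start](x, nil) ... ))
```

This goes beyond Summers' own schema, since it branches on the list elements and nests the calls.

Theorem 1 enters through the next lemma.

**Lemma 3:** Let $A_1,\dots,A_d$ be deterministic automata with at most $s$ states each, and let $W_0,W_1,L$ be as in Theorem 1. There is a selection program with at most $2L$ passes and size at most $2Ls$ that prints $W_1$ if all the $A_i$ accept the input, and $W_0$ otherwise.

**Proof:** Take the guarded word for $b_1\wedge\dots\wedge b_d$. Replace the guard $b_i$ by $A_i$, the guard $\neg b_i$ by the complement of $A_i$, and the guard true by a one-state accepting automaton.

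q.e.d.

**Exact identification.** Let $F$ be the function computed by the unknown program. An *evaluation query* $x$ is answered by $F(x)$. An *equivalence query* submits a program. The teacher either confirms that it computes $F$, or returns an input on which it is wrong. The learner's final answer counts as an equivalence query.

**Theorem 2:** Let $m$ be a sufficiently large power of two. Consider any learner, possibly randomised and of unlimited computing power, whose hypotheses are streaming programs, copyless or not, with at most $2^{\sqrt m}$ states and at most $2^{\sqrt m}$ accumulators.

There are a selection program of size $O(m^3)$, with outputs of length at most $m$, and a truthful teacher for it, such that the following holds with probability at least $1/2$. Every equivalence query among the first $m^{d(m)}/2$ queries is refuted by an input of length $2m$.

Thus copyless streaming programs of size $N$ with one control state require $N^{\Omega(\log N/\log\log N)}$ queries.

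The proof needs a limit on what the hypotheses can compute.

**Lemma 4:** Let $H$ be computed by a streaming program with $q$ states and $k$ accumulators. The rational matrix with entries $\theta_d(H(uv))$, indexed by words $u$ and $v$, has rank at most $q(2k+3)^{d+1}$.

**Proof:** Consider the rows $u$ that lead to one fixed control state, and let $Y_j(u)$ be the content of $Y_j$ after $u$. For each $v$ there is an expression $E_v$, the same for all these rows, such that $H(uv)$ results from $E_v$ by substituting $Y_j(u)$ for $Y_j$.

Write $\binom{w}{s}$ for the number of occurrences of $s$ as a subsequence of $w$. An occurrence counted by $\theta_d(H(uv))$ takes some letters of $E_v$ itself. It also takes nonempty subsequences $s_1,\dots,s_r$ from some occurrences $Y_{j_1},\dots,Y_{j_r}$ of accumulators in $E_v$. Grouping by these choices shows that $\theta_d(H(uv))$ is a linear combination of the products

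$$\binom{Y_{j_1}(u)}{s_1}\cdots\binom{Y_{j_r}(u)}{s_r},\qquad r\ge0,\quad |s_1|+\dots+|s_r|\le d+1,$$

with coefficients that depend only on $v$.

To describe such a product, list the letters of $s_1\dots s_r$. Mark each letter either with the accumulator of the new factor that it starts, or as a continuation. This gives a string of length at most $d+1$ over $2(k+1)$ symbols. So there are at most $(2k+3)^{d+1}$ products, and this bounds the rank of the rows considered. Sum over the $q$ states.

q.e.d.

**Proof of Theorem 2:** Let $m=2^\ell$ and $d=d(m)$, and take $W_0,W_1$ from Theorem 1. Define $F_*(x)=W_1$ if $x=uu$ with $|u|=m$, and $F_*(x)=W_0$ otherwise.

*(a) No permitted hypothesis agrees with $F_*$ on all inputs of length $2m$.* For $u,v\in\{0,1\}^m$, the matrix $\theta_d(F_*(uv))$ is a constant matrix plus a multiple of the identity. The multiple is nonzero by Theorem 1 ii), so the rank is at least $2^m-1$. By Lemma 4, the corresponding rank for a hypothesis is at most

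$$2^{\sqrt m}\,\bigl(2^{\sqrt m+1}+3\bigr)^{d+1},$$

which is smaller for large $m$. For a hypothesis $H$, let $x(H)$ be the first input of length $2m$ on which $H$ differs from $F_*$.

*(b) Small random programs imitate $F_*$.* Let $R=(R_1,\dots,R_d)$ be independent, uniformly random $\ell\times m$ matrices over $GF(2)$. Let $A_i$ accept the words $uv$ with $|u|=|v|=m$ and $R_iu=R_iv$. It keeps the position in the input and a partial sum in $GF(2)^\ell$, so it needs at most $(2m+1)m+1$ states. Let $F_R$ be the selection program that Lemma 3 builds from these automata. By (2), it has size $O(m^3)$ and outputs of length at most $m$.

The functions $F_R$ and $F_*$ can differ only at an input $uv$ with $|u|=|v|=m$ and $u\ne v$. There they differ exactly when $R_i(u+v)=0$ for all $i$. Hence, for every fixed $x$,

$$\Pr_R\,[F_R(x)\ne F_*(x)]\le 2^{-\ell d}=m^{-d}.\tag{3}$$

*(c) The teacher.* The teacher for $F_R$ answers evaluation queries truthfully. To a hypothesis $H$ it returns $x(H)$ if this is a counterexample for $F_R$. Otherwise it gives any truthful reply.

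Fix the learner's random choices. Consider the reference run in which evaluations are answered by $F_*$ and each hypothesis $H$ is refuted by $x(H)$. This run does not depend on $R$. Its first $m^d/2$ queries involve at most $m^d/2$ inputs. By (3), with probability at least $1/2$ the function $F_R$ agrees with $F_*$ on all of them. In that event, by induction on the queries, the real run coincides with the reference run.

Averaging over the learner's random choices, we find one $R$ for which this event has probability at least $1/2$. The last sentence of the theorem follows from Lemma 2.

q.e.d.

**Approximate identification.** We now use Frandsen's contexts and criterion of success [12], with an oracle that evaluates the program.

An *object* is a pair $(x,y)$ of words, of size $|x|+|y|$. The *concept* of a program $F$ is its graph. A *context* is a distribution $D$ on objects. For $h>1$, let $l_h$ be the least $l$ such that the objects of size at most $l$ have probability at least $1-1/h$. The context is *bounded* by a polynomial $p$ if $l_h\le p(h)$ for all $h$. The routine *example*$(h)$ draws from $D$ conditioned on size at most $l_h$. The routine *oracle*$(x)$ returns $F(x)$.

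An algorithm *learns* a class if it meets the following requirement for every context bounded by $p$, every program in the class and every $h>1$. With probability at least $1-1/h$, it outputs a recogniser that errs on a set of $D$-probability at most $1/h$. The recogniser may have any form, but has no oracle.

Time bounds are functions of $N+h$, where $N$ is the size of the program. They apply both to the learner and to the recogniser on objects of size at most $p(h)$. A class is *learnable* if for every $p$ it can be learned in polynomial time.

**Assumption:** There are an integer $a\ge1$ and, for each $n$, a distribution on functions $\varphi:\{0,1\}^n\to\{0,1\}$ with two properties. Each $\varphi$ has a branching program with at most $n^a$ nodes. Every probabilistic polynomial-time algorithm with oracle access distinguishes $\varphi$ from a uniformly random function only with advantage $o(1)$.

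Naor and Reingold [17] construct pseudorandom functions with polynomial-size threshold circuits of constant depth. They do so from the decisional Diffie–Hellman assumption, and also from the hardness of factoring Blum integers. Such circuits have polynomial-size branching programs, so either hypothesis implies the Assumption.

**Theorem 3:** Suppose the Assumption holds, and let $p(h)=h$.

i) For every integer $\gamma\ge1$ there is a $B$ such that selection programs with at most $B$ passes cannot be learned in time $O((N+h)^\gamma)$. Hence copyless streaming programs with one control state are not learnable.

ii) If the pseudorandom functions also resist time $n^{\log n}$, then selection programs cannot be learned in time $S^{o(\log S/\log\log S)}$, where $S=N+h$.

**Proof:** Let $n$ be large. Take $d=\gamma(a+4)+1$ for i), and $d=d(n)$ for ii). Put $\ell=\lceil\log n\rceil$, $K=d\ell$ and $J=n^a$. Then $K\le n$. For $z\in\{0,1\}^K$ write $\varphi(z)$ for $\varphi(z0^{n-K})$, and restrict the branching program accordingly.

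*The program.* We use $d+1$ automata. The automaton $A_0$ remembers a node of the branching program and the input position modulo $K$. When the position is that of the variable tested at the node, it follows the appropriate edge. It accepts if it ends in an accepting sink. On the input $z^J$ it follows at least one edge in each copy of $z$ until it reaches a sink. So it accepts $z^J$ exactly when $\varphi(z)=1$. It has at most $KJ$ states.

For $1\le i\le d$, the automaton $A_i$ checks that the input consists of $J$ blocks of $K$ bits, and that the $i$-th group of $\ell$ bits is the same in all blocks. It needs at most $(KJ+1)2^\ell+1\le5n^{a+2}$ states.

All $d+1$ automata accept $x$ exactly when $x=z^J$ for some $z$ with $\varphi(z)=1$. Lemma 3, applied with $d+1$ variables, gives a selection program $F_\varphi$ that prints $W_1$ on these inputs and $W_0$ on all others. The two words do not depend on $\varphi$. By (2), they have length at most $n$, and the program has size $N\le5n^{a+3}$. In case i), its number of passes is at most a constant $B$ that depends only on $\gamma$ and $a$.

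*The context.* Let $\Lambda$ be a power of two between $2n^{a+1}$ and $4n^{a+1}$. Let $D$ give probability $1-1/\Lambda$ to $(\varepsilon,\varepsilon)$, and spread the remainder uniformly over the $2^K$ objects $(z^J,W_1)$. These have size at most $\Lambda$. So $l_h=0$ for $h\le\Lambda$, and $l_h\le\Lambda$ for all $h$. The context is therefore bounded by $p$.

Set $h=10\Lambda$. Then $N+h\le n^{a+4}$, whereas $2^K\ge n^d$. A learner contradicting i) or ii) would thus run for at most $t=\lfloor2^K/100\rfloor$ steps, and so would its recogniser on the objects above.

*The distinguisher.* Given oracle access to a function $\varphi$, proceed as follows.

1) Run the learner for at most $t$ steps. Simulate *example* directly, since $D$ does not depend on $\varphi$. Answer *oracle*$(x)$ by $W_{\varphi(z)}$ if $x=z^J$ with $|z|=K$, and by $W_0$ otherwise.

2) Choose $z\in\{0,1\}^K$ uniformly, and run the recogniser on $(z^J,W_1)$ for at most $t$ steps.

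3) Accept if both runs finish and the verdict of the recogniser equals $\varphi(z)$.

Suppose that $\varphi$ is pseudorandom. Then the simulation of $F_\varphi$ is exact. With probability at least $1-1/h\ge0.9$, the recogniser has error at most $1/h$. In that case it errs on at most a fraction $\Lambda/h=0.1$ of the $z$. So we accept with probability at least $0.81$.

Suppose that $\varphi$ is uniformly random. The learner has queried it at no more than $t$ points. Unless $z$ is one of them, $\varphi(z)$ is a fair coin independent of the verdict. So we accept with probability at most $0.51$.

The distinguisher runs in time polynomial in $n$ and $2^K$. This is polynomial in $n$ in case i), and at most $n^{\log n}$ in case ii). Either way we have a contradiction. The statement about streaming programs follows from Lemma 2.

q.e.d.

For selection programs this gives a completeness result of the kind that Frandsen asked for.

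**Theorem 4:** Suppose the Assumption holds, and let $B$ be a nondecreasing function. The class of selection programs that have at most $B(N)$ passes, where $N$ is their size, is learnable if and only if $B$ is bounded.

**Proof:** Suppose that $B$ is unbounded. For each $\gamma$, the programs in the proof of Theorem 3 i) have a constant number of passes. We may assume that their size is at least $n$, by adding unreachable states. So they belong to the class for all large $n$, and no exponent $\gamma$ suffices.

Suppose that $B\le B_0$. Every output has length at most $B_0$, and the product of the automata has at most $N^{B_0}$ states. Hence the language $\{y\#x: F(x)=y\}$ has a deterministic automaton with $O(N^{B_0})$ states. Angluin's algorithm [3], in its sampling form, learns such a language from membership queries and random examples. It takes polynomial time and needs no advance bound on the number of states. Run it on *example*$(2h)$, with error $1/(2h)$ and failure probability $1/h$. The objects excluded by *example*$(2h)$ add at most $1/(2h)$ to the error.

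q.e.d.

**Other teachers.** In the programs of Lemma 2, all output letters are created at the start. Their origins in the sense of [8] carry no information, so the lower bounds survive if the teacher reveals them.

Frandsen's algorithm asks whether all ground instances of a unit clause belong to the concept. Theorem 3 i) survives such queries too, with words written as terms over the unary symbols 0 and 1 and the constant nil. For constant $d$ the distinguisher can tabulate $\varphi$ on $\{0,1\}^K$. Ground clauses are then answered by evaluation. A clause with a variable in its output argument is false, because all outputs have the same length. A clause stating that all inputs with prefix $x$ have output $y$ is true exactly when $y=W_0$ and no $z^J$ with $\varphi(z)=1$ has prefix $x$.

We make no claim about Frandsen's unrestricted inclusion oracle, which can answer undecidable questions.

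## 4. Further work

Our lower bounds are quasi-polynomial, and we do not know the true complexity. The proof of Lemma 4 bounds the rank of every subsequence count of length $r$ by $(2N+3)^r$ for a selection program of size $N$. Each such count can therefore be learned as a multiplicity automaton [7]. Words of length at most $N$ are determined by their subsequence counts up to length $O(\sqrt N)$ [15]. So, when $N$ is known, selection programs can be learned in time $2^{O(\sqrt N\log N)}$ times a polynomial in $h$.

By the same argument, a lower bound of the form $2^{N^\delta}$ would require distinct words of length at most $N$ whose counts agree up to length $N^{\Omega(1)}$. The best construction we know reaches length $2^{\Omega(\sqrt{\log N})}$ [11]. A first step would be to decide whether the conjunction of $d$ variables can be coded by two distinct words of length $2^{o(d)}$.

Theorem 4 characterises learnability by the number of passes, for selection programs. For general streaming programs the natural parameter is the number of accumulators. It remains to find how fast that number may grow with the size of the program before polynomial-time learning fails.
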